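# Sharp Harm Bounds and Conformal Policy Learning for Interactive Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule is safe if it rarely leaves a person worse off than no treatment would have. Because harm is never observed, safe rules are calibrated against the Fréchet or Makarov bound, which is sharp given covariates, treatments and outcomes. Many treatments, however, are interactions with a randomized system, such as a conversation with a language model, and they leave a transcript. We determine the sharp harm bound in this setting, for real-valued outcomes, any number of rounds and arbitrary participant behavior. A backward recursion of conformal ranks turns a transcript into one uniform variable that is independent of the participant. Our main theorem shows that the sharp bound is the Makarov bound conditional on the best such variable. This yields a policy learner that is safe in finite samples and asymptotically optimal among all safe procedures, without model consistency assumptions. Its welfare gain can exceed the best transcript-free gain by an arbitrarily large factor. For binary outcomes, one regression per round finds the optimal variable. If the system can only be sampled, $B$ draws per round preserve exact safety and loosen the bound by $O(\log B/\sqrt B)$, however long the interaction.

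## 1 Introduction

A treatment that raises the average outcome can still harm many of those who receive it. Safe policy learning therefore asks for a rule $\hat\pi$, learned from experimental data, that has high welfare and obeys

$$\mathbb P\big(Y_{n+1}(1)<Y_{n+1}(0),\ \hat\pi(X_{n+1})=1\big)\le\alpha \tag{1}$$

for a new unit with covariates $X_{n+1}$ and potential outcomes $Y_{n+1}(1),Y_{n+1}(0)$.

Jin and Egami (2026) achieve (1) in finite samples for binary outcomes, by a method they call conformal policy learning (CPL). Writing $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$, CPL at its best charges each treated unit the Fréchet bound

$$\min\{1-\mu_1(x),\ \mu_0(x)\}. \tag{2}$$

They prove that no safe rule based on covariates, treatments and outcomes has higher welfare. A larger sample does not help, since (2) is a limit of identification.

Their main application contains further information. The treatment is a conversation with a language model, and part of the variation in $Y(1)$ comes from the model's random sampling. The worst case in (2) aligns all of that variation with $Y(0)$, although a random number generator cannot know how a person would have fared untreated. Using this fact is difficult. Each message depends on earlier replies, so the transcript is a confounded post-treatment variable, and it is missing for control units.

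In this paper we determine exactly how much safety transcripts can certify. The question arises whenever a treatment has internal randomization.

**Example 1 (Conversational AI):** A model samples each message given the dialogue so far, as in the persuasion experiment of Costello et al. (2024).

**Example 2 (Adaptive Care):** A care program randomizes later steps according to a patient's earlier responses, as in sequential multiple assignment trials (Murphy, 2005).

**Example 3 (Recommendation):** A platform draws each item from a logged distribution that depends on the user's past clicks.

### 1.1 Overview of contributions

We read the transcript backward. At each round, we rank the message that was sent, together with the rank of the remaining rounds, among the alternatives that the system could have produced. The final *nested rank* $\xi$ is uniform and independent of $(X,Y(0))$ for any scoring functions. It can therefore be used like a baseline covariate.

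Our main result is that this construction extracts everything that the transcript says about the worst-case harm rate:

$$\sup_{\text{compatible laws}}\mathbb P\big(Y(1)<Y(0)\mid X\big)=\inf_{\xi,\,c}\Big\{\mathbb P\big(Y(1)<c(X,\xi)\mid X\big)+\mathbb P\big(c(X,\xi)<Y(0)\mid X\big)\Big\}.$$

Without interaction, this is Makarov's theorem. With interaction, the left side is a transport problem with a conditional independence constraint at every history, and the identity replaces all these constraints by one scalar. The identity depends on the form of the harm event: it is false for the mean size of harm.

The right side involves only two indicators, whatever the number of rounds. We use them as proxy labels in CPL. The resulting procedure is exactly safe, and its welfare converges to the largest value that any safe procedure can reach. For binary outcomes we construct the optimal rank by regression and also solve the case where both arms are interactive. Finally, we show that a sampler for the system can replace knowledge of its probabilities.

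Section 2 gives the setup. Section 3 develops the method and its sharpness and optimality. Section 4 treats binary outcomes, Section 5 treats black-box systems, and Section 6 discusses limitations. All proofs are in the appendix.

### 1.2 Related Work

The bound without covariates is due to Makarov (1982). Fan and Park (2010) and Kallus (2022) give sharp versions with baseline covariates. Ji et al. (2023) and Fava (2024) show that learned dual variables or thresholds keep such bounds valid under misspecification. Jin and Egami (2026) and Scauda et al. (2026) optimize welfare subject to them. These bounds condition on baseline variables.

Bounds that use intermediate variables (Dawid et al., 2024; Qi and Xiong, 2026) take the response mechanisms at different stages to be independent. We allow one latent type to confound every reply and both outcomes. Watson and Beckers (2026) study probabilities of causation under nondeterministic responses. In our setting the source and law of the randomness are known by design.

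Our identification problem is a causal transport problem. General duality for such problems (Backhoff et al., 2017) uses signed martingale multipliers. We prove that for the harm event the multipliers can be chosen to be probability distributions, and that they are realized by a rank. The primal and dual solutions form a bi-martingale in the sense of Aumann and Hart (1986).

Several ingredients are borrowed. The backward recursion has the form of the recursive combination tests of Brannath et al. (2002). Separating skill from luck in hindsight is used for credit assignment by Mesnard et al. (2021). The most informative signal independent of a given variable is characterized by He et al. (2021) and Strack and Yang (2024), and their static construction underlies a single step of Section 4. Our final calibration step is conformal risk control (Angelopoulos et al., 2024) in the form of Bai and Jin (2026).

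## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

All variables take values in standard Borel spaces. A treated unit interacts with a system for $K$ rounds. In round $k$ the system sends a message $A_k$ and the participant gives a reply $R_k$. The histories are $H_0=X$ and $H_k=(H_{k-1},A_k,R_k)$. Shorter interactions are padded. The outcomes $Y(1)$ and $Y(0)$ are real, and $Y(1)$ is recorded in the transcript $H_K$. The system's sampling kernels $q_k$ are known until Section 5.

**Assumption 1 (Fresh randomness).** For each $k$, the law of $A_k$ given $(H_{k-1},Y(0))$ is $q_k(\cdot\mid H_{k-1})$.

Suppose $Y(0)$ is determined by $X$ and a latent type $\omega$, each reply is determined by $\omega$ and the preceding history, and the system's random numbers are independent of $(X,\omega)$. Then Assumption 1 holds. Conversely, every law obeying Assumption 1 arises in this way: let $\omega$ consist of $Y(0)$ and $K$ independent uniforms used to generate the replies. The assumption therefore places no restriction on participants.

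**Assumption 2 (Randomized experiment).** The labeled units and the test unit are i.i.d. The treatment $T$ is independent of $(H_K,Y(0))$ given $X$, with known propensity score $e(X)\in[1/b,\,1-1/b]$.

For each labeled unit we observe $X$, $T$ and $Y=Y(T)$, and also $H_K$ if $T=1$. We decide whether to treat the test unit before its interaction begins. A procedure is *safe* if it obeys (1) under every law satisfying Assumptions 1 and 2.

### 2.2 Harm Rate

Let $\mathcal P$ be the set of laws $Q$ of $(H_K,Y(0))$ that obey Assumption 1 and agree with the true law on $H_K$ and on $(X,Y(0))$. The experiment cannot distinguish between these laws. The conditional harm rate under $Q$ is

$$f_Q(x)=Q\big(Y(1)<Y(0)\mid X=x\big).$$

A policy $\pi:\mathcal X\to[0,1]$, which treats with probability $\pi(X)$, has harm rate $\mathbb E[\pi(X)f_Q(X)]$.

### 2.3 Connecting Harm Bounds to Random Thresholds

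For any threshold $C\in[-\infty,\infty]$,

$$\mathbf 1\{Y(1)<Y(0)\}\le \mathbf 1\{Y(1)<C\}+\mathbf 1\{C<Y(0)\}. \tag{3}$$

Optimizing over $C=c(X)$ gives the Makarov bound. For binary outcomes, $C\in\{0,1\}$ chooses which arm supplies the evidence of harm, which is the selective calibration of Jin and Egami.

Now let $C$ depend on the transcript. The first term on the right of (3) is still observed in the treated arm. The second involves both arms, but its mean is identified if $C$ is independent of $Y(0)$ given $X$. We thus want a threshold that is computed after treatment and yet has this independence under every $Q\in\mathcal P$.

## 3 Conformal Policy Learning with Interactive Treatments

### 3.1 Warm-up: Two Solvable Interactions

We begin with two binary examples without covariates.

**Example (additive influence).** Let $A_k\sim N(0,\rho/K)$ regardless of the history. Let the replies be independent $N(0,(1-\rho)/K)$ variables, independent of the messages, and let $Y(1)=\mathbf 1\{\sum_k(A_k+R_k)>t\}$.

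Under every compatible law, $\sum_kA_k$ is independent of $Y(0)$, so we may apply (2) conditionally on this sum. The resulting bound is attained when $Y(0)$ indicates a lower tail of $\sum_kR_k$. Hence the sharp bound is the Gaussian copula with correlation $\sqrt{1-\rho}$, evaluated at $(1-\mu_1,\mu_0)$. For $\mu_1=0.9$, $\mu_0=0.1$ and $\rho=1/2$, it is about $0.047$, while (2) gives $0.1$.

**Example (answering an objection).** After a fixed greeting, the participant raises an objection $R_1$, uniform on $\{1,\dots,d\}$ with $d\ge3$. The system draws an answer $A_2$ uniformly from the same set. The treatment fails exactly when $A_2=R_1$. Let $\mu_0=1/d$.

Assumption 1 forces the harm rate to equal $1/d^2$, while (2) gives $1/d$. At level $\alpha=1/d^2$, treating everyone meets the constraint. Any procedure that is safe in the transcript-free model treats with probability at most $1/d$, so it obtains at most a fraction $\sqrt\alpha$ of the available welfare gain.

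In the second example, conditioning on the messages gains nothing, since $A_2$ is independent of $Y(1)$. A message must be judged against the history at which it was sent.

### 3.2 Proposed Method: Nested Ranks

A *rank rule* $\theta=(s_1,\dots,s_K,c)$ consists of measurable real scores $s_k(h,a,u)$ and a measurable threshold function $c(x,u)\in[-\infty,\infty]$, where $u\in(0,1)$. Draw independent uniforms $\xi_K,\nu_1,\dots,\nu_K$. For $k=K,\dots,1$, set $S_k=s_k(H_{k-1},A_k,\xi_k)$ and

$$\xi_{k-1}=F_k(S_k-)+\nu_k\{F_k(S_k)-F_k(S_k-)\}. \tag{4}$$

Here $F_k$ is the distribution function of $s_k(H_{k-1},A',\xi')$ with $H_{k-1}$ held fixed, where $A'\sim q_k(\cdot\mid H_{k-1})$ and $\xi'$ is an independent uniform. The nested rank is $\xi=\xi_0$, and the threshold is $C=c(X,\xi)$.

**Lemma 1.** Under Assumption 1, each $\xi_k$ is uniform and independent of $(H_k,Y(0))$. Moreover, for $k\ge1$, the law of $\xi$ given $H_k$ depends only on $(H_{k-1},A_k)$.

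Define

$$\gamma_\theta(X)=\mathbb P\big(Y(1)<C\mid X\big)+\mathbb P\big(C<Y(0)\mid X\big).$$

By Lemma 1, this function is the same under every $Q\in\mathcal P$. By (3), it is an upper bound on every $f_Q$.

> **Algorithm 1 (CPL with nested ranks).** The inputs are $n$ calibration units, $X_{n+1}$, a level $\alpha$, a rank rule $\theta$ and a conformity score $v$.
>
> 1. For a treated unit $i$, compute its rank $\xi^{(i)}$ by (4). For a control unit, draw $\xi^{(i)}$ uniformly. Set $C_i=c(X_i,\xi^{(i)})$.
> 2. Compute the proxy labels
> $$L_i=\frac{T_i\,\mathbf 1\{Y_i<C_i\}}{e(X_i)}+\frac{(1-T_i)\,\mathbf 1\{C_i<Y_i\}}{1-e(X_i)}.$$
> 3. For $i\le n+1$, set $V_i=v(X_i,U_i)$ with independent uniforms $U_i$.
> 4. Treat the test unit if
> $$p_{n+1}=\frac{b+\sum_{i=1}^nL_i\,\mathbf 1\{V_i\le V_{n+1}\}}{n+1}\le\alpha.$$

**Theorem 1 (Finite-sample safety).** Under Assumptions 1 and 2, Algorithm 1 obeys (1) for any $\theta$ and $v$ fitted independently of the calibration data and the test unit.

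For binary outcomes, unit $i$ contributes only when $T_i=C_i$. This is selective calibration in which the selection may use post-treatment data.

### 3.3 Sharpness of Nested Ranks

Rank rules compress a whole transcript to one number, so one might expect other arguments to give better bounds. Our main theorem shows that none can. Let $\gamma$ be the essential infimum of $\gamma_\theta$ over all rank rules.

**Theorem 2 (Sharp harm bound).** Suppose Assumption 1 holds. For every $\varepsilon>0$ there are a rank rule $\theta$ and a law $Q\in\mathcal P$ such that

$$f_Q\le\gamma\le\gamma_\theta\ \text{ a.s.},\qquad \mathbb E[\gamma_\theta(X)-f_Q(X)]\le\varepsilon .$$

If $Y(0)$ takes finitely many values, this holds with $\varepsilon=0$. In particular, for every policy $\pi$,

$$\sup_{Q\in\mathcal P}\mathbb E[\pi(X)f_Q(X)]=\mathbb E[\pi(X)\gamma(X)].$$

The proof is in Appendices A.3 and A.4. Its idea is as follows. Under a compatible law, the conditional distribution of $Y(0)$ is a martingale that moves only at replies. Under a rank rule, the conditional distribution of $C$ is a martingale that moves only at messages. We show by backward induction that the two optimization problems are conjugate to each other. A message preserves one direction of the conjugacy and a reply preserves the other. To pass between the directions, we show that the gradient of either value function is increasing with range at most one. It therefore defines a probability distribution, which is a feasible starting point for the other problem.

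**Remark 1 (Distribution of treatment effects).** Replacing $Y(0)$ by $Y(0)+\delta$ gives the sharp upper bound on $\mathbb P(Y(1)-Y(0)<\delta)$. Negating both outcomes then gives the sharp upper bound on $\mathbb P(Y(1)-Y(0)>\delta)$. Both Makarov bounds thus extend to interactive treatments.

**Remark 2 (The harm event is special).** After a fixed greeting, let $R_1$ be a fair bit, let $A_2$ be a fair sign, and let $Y(1)=R_1A_2$. Let $Y(0)=\pm3$ with equal probability. Every compatible law has $\mathbb E(Y(0)-Y(1))_+=3/2$. By Lemma 1, every nested rank is independent of $R_1$. The worst coupling given $\xi$ therefore yields $3/2+\mathbb P(Y(1)=-1\mid\xi)$, whose mean is $7/4$. No rank is sharp for the mean size of harm.

### 3.4 Optimality of Conformal Policy Learning

In this subsection the outcomes lie in $[0,1]$. Let $\tau=\mu_1-\mu_0$ and $\mathrm{Welfare}(\pi)=\mathbb E[Y(0)]+\mathbb E[\pi\tau]$. Define

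$$W^*=\sup\{\mathrm{Welfare}(\pi):\mathbb E[\pi\gamma]\le\alpha\},\qquad \mathrm{Val}(\pi,\theta)=\mathrm{Welfare}(\pi)-\frac{(\mathbb E[\pi\gamma_\theta]-\alpha)_+}{\alpha}.$$

Let $\Theta$ be a finite family of pairs $(\pi,\theta)$. On a separate training sample of size $n$, estimate $\mathbb E[\pi\tau]$ by inverse propensity weighting and $\mathbb E[\pi\gamma_\theta]$ by the mean of $\pi(X_i)L_i$. Choose the pair with the largest estimated value. Run Algorithm 1 with this $\theta$ and $v(x,u)=u/\pi(x)$, and treat only if also $V_{n+1}\le1$. Call this procedure $\mathrm{CPL}(\Theta)$. It is safe by Theorem 1.

**Theorem 3 (Optimality).** Suppose Assumptions 1 and 2 hold.

(i) Every safe procedure has expected welfare at most $W^*$, at every sample size.

(ii) The expected welfare of $\mathrm{CPL}(\Theta)$ is at least
$$\max_{\Theta}\mathrm{Val}-\frac{8b}{\alpha}\sqrt{\frac{\log(4|\Theta|)}{n}}.$$

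(iii) Fix a countable set $\mathcal D\subset[0,1]$. There are families $\Theta_n$, not depending on the data distribution, such that the expected welfare of $\mathrm{CPL}(\Theta_n)$ converges to $W^*$ whenever the conditional law of $Y(0)$ given $X$ almost surely has no atoms outside $\mathcal D$.

Part (iii) covers all distributions with binary or ordinal outcomes, and all those with conditionally continuous control outcomes. The error term in (ii) depends on the interaction only through $|\Theta|$, because no weights are multiplied across rounds.

## 4 Conformal Policy Learning with Binary Outcomes

### 4.1 Learning the Ranks by Backward Regression

The families in Theorem 3(iii) come from an enumeration. For binary outcomes there is a direct construction that needs no model of the replies.

For $k=K,\dots,1$, fit $s_k\in[0,1]$ by regressing $Y(1)$ on $(H_{k-1},A_k,\xi_k)$, where $\xi_k$ is computed from the scores already fitted. Then fit $s_0$ by regressing $Y(1)$ on $(X,\xi_0)$, fit $\hat\mu_0$, and set

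$$c(x,u)=\mathbf 1\{1-s_0(x,u)\le\hat\mu_0(x)\}.$$

Treating the fitted functions as fixed, their errors are

$$\varepsilon_k=\mathbb E\big|S_k-\mathbb E[Y(1)\mid H_{k-1},A_k,\xi_k]\big|\quad(k\ge1),$$

$$\varepsilon_0=\mathbb E\big|s_0(X,\xi_0)-\mathbb E[Y(1)\mid X,\xi_0]\big|+\mathbb E|\hat\mu_0(X)-\mu_0(X)|.$$

**Theorem 4 (Backward regression).** Under Assumption 1, this rule satisfies
$$0\le\mathbb E[\gamma_\theta-\gamma]\le\sum_{k=0}^K\varepsilon_k .$$
In particular, if $\xi$ is built from the exact regressions and $\zeta_1=\mathbb P(Y(1)=0\mid X,\xi)$, then

$$\gamma(X)=\mathbb E\big[\min\{\zeta_1,\mu_0(X)\}\mid X\big]. \tag{5}$$

The errors add across rounds, and each is measured under the law of transcripts that the system itself generates. By (5), transcripts strictly improve on (2) exactly when $\zeta_1$ falls strictly on each side of $\mu_0(X)$ with positive conditional probability.

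### 4.2 Interactive Control Conditions

The control condition may also be a conversation, as in Costello et al. (2024). Suppose there is a latent type $\omega$ such that the two potential transcripts are independent given $(X,\omega)$. Suppose also that, in each arm, every message follows its known kernel given $\omega$ and the history.

Build $\xi^1$ from the treated transcript by exact regressions of $Y(1)$, and build $\xi^0$ from the control transcript by exact regressions of $1-Y(0)$. Let $\zeta_1=\mathbb P(Y(1)=0\mid X,\xi^1)$ and $\zeta_0=\mathbb P(Y(0)=1\mid X,\xi^0)$.

**Theorem 5 (Two interactive arms).** The ranks $\xi^1,\xi^0$ are independent uniforms given $X$. The sharp upper bound on the conditional harm rate is $\mathbb E[\min\{\zeta_1,\zeta_0\}\mid X]$, and it is attained.

This is the Fréchet bound (2) with one additional covariate per arm. Algorithm 1 remains safe with any scores and any threshold $c(X,\xi^1,\xi^0)$, if the rank of the unobserved arm is drawn uniformly.

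## 5 Conformal Policy Learning with Black-Box Systems

For a language model, $F_k$ in (4) cannot be computed exactly, but the model can be sampled again at any recorded history.

For each treated unit and each round, draw $B-1$ further messages from $q_k(\cdot\mid H_{k-1})$. These are never shown to the participant. Insert the real message at a uniformly random position $I_k$, forming a menu $\mathbf A_k$ of length $B$. Given $Y(0)$ and the earlier menus, positions and replies, the entries of $\mathbf A_k$ are i.i.d. and $I_k$ is independent of them.

Now regard the positions as the system's messages and the menus as part of the replies, adding an initial round to carry $\mathbf A_1$. The enlarged transcript obeys Assumption 1 with uniform kernels. All the preceding results apply to it without knowledge of $q_k$, so safety is exact for every $B$. Let $\gamma^{[B]}$ be its sharp bound.

**Theorem 6 (Sampling access).** For every $K$ and $B$, almost surely,

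$$\gamma\le\gamma^{[B]}\le\gamma+\frac{2+\frac12\log_2B}{\sqrt B}.$$

For binary outcomes the last term can be replaced by $1/(4\sqrt B)$. There is a binary example with $\gamma^{[B]}\ge\gamma+1/(7\sqrt B)$ for all odd $B$.

The cost of sampling does not accumulate over rounds. If the gap is at most $\delta$, scaling any feasible policy by $\alpha/(\alpha+\delta)$ shows that the optimal welfare falls by at most $\delta/\alpha$.

## 6 Discussion

For interactive treatments, the Fréchet and Makarov bounds can substantially overstate the worst-case harm. We found the sharp bound and showed that conformal calibration attains it. Our results are theoretical. The gain in an application depends on how much the system's randomness affects outcomes, which we have not measured. The convergence in Theorem 3(iii) is pointwise in the distribution, and we give a regression construction only for binary outcomes.

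One case remains open: both arms are interactive and the outcomes are not binary. Ranks remain valid there but need not be sharp. For example, let each system choose one of two versions by a fair coin. Let the treated outcome be uniform on $\{1,5\}$ or $\{3,7\}$, and the control outcome uniform on $\{2,6\}$ or $\{4,8\}$, according to the version. Three of the four pairs of versions attain their Makarov bound only under the comonotone coupling. The pair $\{3,7\},\{2,6\}$ requires the opposite coupling, so no joint law attains all four.

## References

Angelopoulos, A., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024). Conformal risk control. *ICLR*.

Aumann, R. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54.

Backhoff, J., Beiglböck, M., Lin, Y., and Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 27.

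Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.

Brannath, W., Posch, M., and Bauer, P. (2002). Recursive combination tests. *JASA*, 97.

Costello, T., Pennycook, G., and Rand, D. (2024). Durably reducing conspiracy beliefs through dialogues with AI. *Science*, 385.

Dawid, P., Humphreys, M., and Musio, M. (2024). Bounding causes of effects with mediators. *Sociological Methods & Research*, 53.

Fan, Y. and Park, S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26.

Fava, B. (2024). Predicting the distribution of treatment effects: A covariate-adjustment approach. arXiv:2407.14635.

He, K., Sandomirskiy, F., and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

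Jin, Y. and Egami, N. (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*.

Makarov, G. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26.

Mesnard, T., et al. (2021). Counterfactual credit assignment in model-free reinforcement learning. *ICML*.

Murphy, S. (2005). An experimental design for the development of adaptive treatment strategies. *Statistics in Medicine*, 24.

Qi, Y. and Xiong, X. (2026). Same predictions, different harms: Causal auditing of patient world models. arXiv:2610.05198.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139.

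Scauda, M., Freidling, T., and Zhao, Q. (2026). Counterfactual optimization of policy interventions: Lexical ordering and leapfrogging. arXiv:2608.20505.

Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*, 92.

Watson, D. and Beckers, S. (2026). Probabilities of causation in nondeterministic causal models. arXiv:2611.18245.

## A Technical proofs

### A.1 Proof of Lemma 1

We use the distributional transform (Rüschendorf, 2009). If $S$ has distribution function $F$ and $\nu$ is an independent uniform, then $\xi=F(S-)+\nu\{F(S)-F(S-)\}$ is uniform and $S=F^{-1}(\xi)$ almost surely.

The first claim holds for $k=K$. Suppose it holds for $k$. By Assumption 1, given $(H_{k-1},Y(0))$ the pair $(A_k,\xi_k)$ has law $q_k\otimes\mathrm{Unif}$, so $S_k$ has distribution function $F_k$. Hence $\xi_{k-1}$ is uniform given $(H_{k-1},Y(0))$. We also obtain

$$S_k=F_k^{-1}(\xi_{k-1})\quad\text{a.s.} \tag{6}$$

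For the second claim, $\xi_0$ is a function of $(H_{k-1},A_k)$ and $(\xi_k,\nu_1,\dots,\nu_k)$, and the latter vector is independent of $H_k$. ∎

### A.2 Proof of Theorem 1

Condition on the fitted functions. Give the test unit a fictitious treatment drawn with probability $e(X_{n+1})$, and define $L_{n+1}$ accordingly. The pairs $(L_i,V_i)$ are i.i.d., with $0\le L_i\le b$. By Lemma 1 and Assumption 2, $\mathbb E[L_i\mid X_i,U_i]=\gamma_\theta(X_i)$, which bounds the conditional harm rate.

Let $p_j^*=(n+1)^{-1}\sum_{i\le n+1}L_i\mathbf 1\{V_i\le V_j\}$, so that $p^*_{n+1}\le p_{n+1}$. Since $p_{n+1}$ depends on the test unit only through $(X_{n+1},U_{n+1})$, the left side of (1) is at most

$$\mathbb E[L_{n+1}\mathbf 1\{p_{n+1}\le\alpha\}]\le\mathbb E[L_{n+1}\mathbf 1\{p^*_{n+1}\le\alpha\}]=\mathbb E\Big[\frac1{n+1}\sum_{j\le n+1}L_j\mathbf 1\{p_j^*\le\alpha\}\Big].$$

If no $j$ has $p_j^*\le\alpha$, the last average is zero. Otherwise it is at most $p^*_{j_0}\le\alpha$, where $j_0$ has the largest score among such $j$. ∎

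### A.3 A duality for two martingales

Let $\Delta$ be the simplex of probability vectors on $\{1,\dots,N\}$, with vertices $\mathbf e_j$. For $J\in\{0,\dots,N\}$ and $m,g\in\Delta$, put

$$\ell_J(m)=\sum_{j>J}m_j,\qquad\beta(g,m)=\sum_{i<j}g_im_j .$$

**Lemma 2.** Let $\mathcal F_0\subset\dots\subset\mathcal F_D$ be countably generated $\sigma$-fields, with each step marked as a message step or a reply step. Let $J$ be $\mathcal F_D$-measurable and let $m\in\Delta$ be $\mathcal F_0$-measurable. There are $\Delta$-valued martingales $M$ and $G$ such that $M_0=m$, $M$ is constant at message steps, $G$ is constant at reply steps, and

$$\mathbb E\,\ell_J(M_D)=\mathbb E\,\ell_J(G_D)+\mathbb E\,\beta(G_0,m). \tag{7}$$

*Proof.* First suppose the $\sigma$-fields are finite, so their atoms of positive probability form a forest. Fix a node $h$ and consider $\Delta$-valued martingales on its subtree.

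- Let $\Phi_h(m)$ be the maximum of $\mathbb E[\ell_J(M_D)\mid h]$ over those that start at $m$ and are constant at message steps.
- Let $\Psi_h(g)$ be the minimum of $\mathbb E[\ell_J(G_D)\mid h]$ over those that start at $g$ and are constant at reply steps.

These are feasible, bounded linear programs. Their values are attained and continuous on $\Delta$, with $\Phi_h$ concave and $\Psi_h$ convex. We claim that at every node

$$\text{(I)}\quad\Phi_h(m)=\min_{g\in\Delta}\{\Psi_h(g)+\beta(g,m)\}\quad\text{for all }m\in\Delta,$$

$$\text{(II)}\quad\Psi_h(g)=\max_{m\in\Delta}\{\Phi_h(m)-\beta(g,m)\}\quad\text{for all }g\in\Delta.$$

*Step 1: gradients.* Let $Z$ be a $\Delta$-valued martingale starting at $z$, and let $0<t\le z_j$. Write $Z^{j}$ for its $j$th coordinate. Then

$$Z'=Z+(t/z_j)\,Z^{j}(\mathbf e_i-\mathbf e_j)$$

is a $\Delta$-valued martingale starting at $z+t(\mathbf e_i-\mathbf e_j)$, and it is constant wherever $Z$ is. The objective changes by

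$$(t/z_j)\,\mathbb E\big[Z^{j}_D(\mathbf 1\{J<i\}-\mathbf 1\{J<j\})\mid h\big]\ \in\ \big[-t\,\mathbf 1\{i<j\},\ t\,\mathbf 1\{j<i\}\big].$$

Apply this to optimal martingales. If $\lambda$ is a supergradient of $\Phi_h$ at a point of the relative interior of $\Delta$, then $\lambda_i-\lambda_j\ge-\mathbf 1\{i<j\}$ for all $i,j$. If $\lambda$ is a subgradient of $\Psi_h$ at such a point, then $\lambda_i-\lambda_j\le\mathbf 1\{j<i\}$ for all $i,j$. In both cases,

$$\lambda_1\le\lambda_2\le\dots\le\lambda_N\le\lambda_1+1. \tag{8}$$

*Step 2: (I) and (II) are equivalent.* Each implies $\Phi_h(m)\le\Psi_h(g)+\beta(g,m)$ for all $m,g$.

Assume (II), and let $\lambda$ be a supergradient of $\Phi_h$ at an interior $m$. By (8),

$$g=(\lambda_2-\lambda_1,\ \dots,\ \lambda_N-\lambda_{N-1},\ 1+\lambda_1-\lambda_N)\in\Delta,$$

and $\beta(g,m')=\lambda\cdot m'-\lambda_1$ for $m'\in\Delta$. Thus $m$ maximizes $\Phi_h-\beta(g,\cdot)$, and (II) gives $\Phi_h(m)=\Psi_h(g)+\beta(g,m)$. This proves (I) in the interior, and continuity extends it to $\Delta$.

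Assume (I), and let $\lambda$ be a subgradient of $\Psi_h$ at an interior $g$. By (8),

$$m=(1+\lambda_1-\lambda_N,\ \lambda_2-\lambda_1,\ \dots,\ \lambda_N-\lambda_{N-1})\in\Delta,$$

and $\beta(g',m)=\lambda_N-\lambda\cdot g'$ for $g'\in\Delta$. Thus $g$ minimizes $\Psi_h+\beta(\cdot,m)$, and (II) follows in the same way.

*Step 3: induction.* At a leaf, $\Phi_h=\Psi_h=\ell_J$. The inequality $\mathbf 1\{J<j\}\le\mathbf 1\{J<i\}+\mathbf 1\{i<j\}$ gives $\ell_J(m)\le\ell_J(g)+\beta(g,m)$. Equality holds at $g=\mathbf e_J$ if $J\ge1$, and at $g=\mathbf e_N$ if $J=0$. So (I) holds.

Let $h$ have children $a$ with conditional probabilities $p_a$, and suppose (I) and (II) hold at each child. If the next step is a message, then

$$\Phi_h(m)=\sum_ap_a\Phi_a(m)=\min_{(g^a)}\Big\{\sum_ap_a\Psi_a(g^a)+\beta\Big(\sum_ap_ag^a,\,m\Big)\Big\}.$$

Minimizing first over families with a given mean $\sum_ap_ag^a$ gives (I). If the next step is a reply, then

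$$\Psi_h(g)=\sum_ap_a\Psi_a(g)=\max_{(m^a)}\Big\{\sum_ap_a\Phi_a(m^a)-\beta\Big(g,\,\sum_ap_am^a\Big)\Big\},$$

which gives (II). In either case Step 2 supplies the other identity. Applying (I) at each root proves (7).

*Step 4: general filtrations.* Choose finite $\sigma$-fields $\mathcal F^r_t\uparrow\mathcal F_t$ as $r\to\infty$, increasing in $t$, with $J$ measurable for $\mathcal F^r_D$. Apply the finite case with $m^r=\mathbb E[m\mid\mathcal F^r_0]$ to obtain $M^r,G^r$. Along a subsequence, their terminal values converge weakly in $L^2$ to $\Delta$-valued variables $M_D,G_D$.

The projections $\mathbb E[\,\cdot\mid\mathcal F^r_t]$ are self-adjoint and converge strongly to $\mathbb E[\,\cdot\mid\mathcal F_t]$. Hence $M^r_t$ and $G^r_t$ converge weakly to $M_t=\mathbb E[M_D\mid\mathcal F_t]$ and $G_t=\mathbb E[G_D\mid\mathcal F_t]$. The constancy constraints are linear and pass to the limit. So do $M_0=m$ and (7), because $m^r\to m$ strongly. ∎

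### A.4 Proof of Theorem 2

We have $f_Q\le\gamma_\theta$ almost surely for all $Q$ and $\theta$, and hence $f_Q\le\gamma\le\gamma_\theta$.

Fix $N$. Let $F_0^{-1}(\cdot\mid x)$ be the conditional quantile function of $Y(0)$. Put $y_1=-\infty$ and $y_j(x)=F_0^{-1}((j-1)/N\mid x)$ for $2\le j\le N$. Let $J$ be the number of $j$ with $y_j(X)\le Y(1)$, so that $Y(1)<y_j(X)$ exactly when $J<j$. Apply Lemma 2 with $m$ uniform and the filtration that reveals $X,A_1,R_1,\dots,A_K,R_K$ in order.

*The law.* Draw $H_K$ from its true law, and then an index $I$ from $M_{2K}$. With an independent uniform $U$, set

$$Y(0)=F_0^{-1}\big((I-1+U)/N\mid X\big).$$

Since $M_0$ is uniform, $(X,Y(0))$ has the correct law. Since $M$ is constant at messages, $I$ is independent of $A_k$ given $H_{k-1}$, so Assumption 1 holds. This defines $Q\in\mathcal P$. As $Y(0)\ge y_I(X)$,

$$\mathbb Ef_Q\ge Q(J<I)=\mathbb E\,\ell_J(M_{2K}).$$

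*The rule.* Write $G_0=g_0(X)$ and $G_{2k-1}=G_{2k}=g_k(H_{k-1},A_k)$. Let $\iota(g,\cdot)$ be the quantile function of $g\in\Delta$. Define

$$s_k(h,a,u)=\iota(g_k(h,a),u),\qquad c(x,u)=y_{\iota(g_0(x),u)}(x). \tag{9}$$

By the martingale property, $F_k$ is almost surely the distribution function of $g_{k-1}$. Then (6) gives $\iota(g_k,\xi_k)=\iota(g_{k-1},\xi_{k-1})$ for every $k$. The index $\iota(g_0,\xi_0)$ therefore equals $\iota(g_K,\xi_K)$, which has law $G_{2K}$ given $H_K$. Hence

$$\mathbb P(Y(1)<C)=\mathbb E\,\ell_J(G_{2K}).$$

Also, $\mathbb P(Y(0)>y_i(X)\mid X)\le1-(i-1)/N=\sum_{j>i}m_j+1/N$. By Lemma 1,

$$\mathbb P(C<Y(0))\le\mathbb E\,\beta(G_0,m)+1/N.$$

Now (7) yields $\mathbb E\gamma_\theta\le\mathbb Ef_Q+1/N$.

If $Y(0)$ takes the values $y_1<\dots<y_N$, use these as the grid. Take $m_j=\mathbb P(Y(0)=y_j\mid X)$ and set $Y(0)=y_I$ in the construction of $Q$. The same argument then has no error term. The statement about policies follows because $0\le\pi\le1$. ∎

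We note for later use that the scores in (9) take finitely many integer values and that $c$ is nondecreasing in $u$.

### A.5 Proof of Theorem 3

*(i)* Let $\bar\pi(x)$ be the probability that the procedure treats a test unit with covariate $x$. This function is the same under every $Q\in\mathcal P$. Safety gives $\mathbb E[\bar\pi f_Q]\le\alpha$ for all such $Q$, so $\mathbb E[\bar\pi\gamma]\le\alpha$ by Theorem 2. The expected welfare is $\mathrm{Welfare}(\bar\pi)\le W^*$.

*(ii)* Let $\eta$ be the largest absolute error among the $2|\Theta|$ training averages. Their summands lie in $[-b,b]$, so Hoeffding's maximal inequality gives $\mathbb E\eta\le b\sqrt{2\log(4|\Theta|)/n}$. Up to the common constant $\mathbb E[Y(0)]$, each value is estimated within $2\eta/\alpha$. The chosen pair therefore has value at least $\max_\Theta\mathrm{Val}-4\eta/\alpha$.

Condition on this pair and put $r=\mathbb E[\pi\gamma_\theta]$. For $t\in[0,1]$, let $p(t)$ be the p-value when $V_{n+1}=t$. Given $X$, the score $V$ has density $\pi(X)$ on $[0,1]$. The test unit is thus treated with conditional probability $\kappa\,\pi(X_{n+1})$, where $\kappa=\int_0^1\mathbb P(p(t)\le\alpha)\,dt$.

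The average $\bar L(t)=n^{-1}\sum_iL_i\mathbf 1\{V_i\le t\}$ has mean $tr$ and variance at most $b^2/(4n)$. If $p(t)>\alpha$, then

$$\bar L(t)-tr>\alpha(1-t)-(r-\alpha)_+-b/n.$$

Integrating Chebyshev's inequality over $t$ gives

$$\alpha(1-\kappa)\le(r-\alpha)_++\frac bn+\int_0^\infty\min\Big\{1,\frac{b^2}{4nz^2}\Big\}dz\le(r-\alpha)_++\frac{2b}{\sqrt n}.$$

Since $\mathbb E[\pi\tau]\le1$, the welfare is at least $\mathrm{Welfare}(\pi)-(1-\kappa)\ge\mathrm{Val}(\pi,\theta)-2b/(\alpha\sqrt n)$. Combining the two errors proves (ii).

*(iii)* Enlarge $\mathcal D$ to contain the rationals in $[0,1]$. On each domain, fix a countable algebra generating the Borel sets. Consider the pairs in which $\pi$, the $s_k$ and $c$ are simple functions over these algebras, with rational, integer and $\mathcal D$ values respectively. There are countably many such pairs. Let $\Theta_n$ be the first $n$. By (i) and (ii), it suffices to show that the supremum of their values is at least $W^*$.

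Take $\pi$ with $\mathbb E[\pi\gamma]\le\alpha$ and take $\theta$ from (9). Then $\mathrm{Val}(\pi,\theta)\ge\mathrm{Welfare}(\pi)-1/(N\alpha)$. Replacing $c$ by $\max(c,0)$ does not increase $\gamma_\theta$.

Next, round $c$ down to a finite subset of $\mathcal D$ containing $0$, and let the subsets increase to $\mathcal D$. The indicator $\mathbf 1\{Y(1)<C\}$ does not increase. The indicator $\mathbf 1\{C<Y(0)\}$ converges to its original value outside the event $\{Y(0)=C\notin\mathcal D\}$. This event is null by Lemma 1 and the condition on atoms. At arbitrarily small cost, we may therefore assume that $c$ takes finitely many values in $\mathcal D$.

By Lemma 1, the laws of $(H_{k-1},A_k,\xi_k)$ and $(X,\xi_0)$ do not depend on the rule. Choose simple $s_k^j,c^j$ that differ from $s_k,c$ with probability tending to zero under these laws, and simple $\pi^j\to\pi$ in $L^1$. Use the same auxiliary uniforms for all rules. We show by backward induction that $\xi^j_k\to\xi_k$ in probability. This is trivial for $k=K$.

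Suppose it holds for $k$. Approximate $s_k$ in $L^1$ by a bounded continuous function and use the common law of its arguments. This gives $s_k(H_{k-1},A_k,\xi^j_k)\to S_k$ in probability. As the scores are integers, $\mathbb P(S^j_k\ne S_k)\to0$. Moreover, $\mathbb E\|F^j_k-F_k\|_\infty$ is at most the probability that $s_k^j$ and $s_k$ differ. By (4), $\xi^j_{k-1}\to\xi_{k-1}$ in probability.

The same argument gives $\mathbb P(C^j\ne C)\to0$. Hence $\mathrm{Val}(\pi^j,\theta^j)\to\mathrm{Val}(\pi,\theta)$. Letting $N\to\infty$ and taking the supremum over $\pi$ completes the proof. ∎

### A.6 Proof of Theorem 4

**Lemma 3.** Let $Z\in[0,1]$ be a function of $H_K$. Let the scores lie in $[0,1]$, and put $\delta_k=\mathbb E|S_k-\mathbb E[Z\mid H_{k-1},A_k,\xi_k]|$. Consider a $[0,1]$-valued martingale that is constant at replies, with values $z_0(X)$ and $z_k(H_{k-1},A_k)$. Then

$$\mathbb E[Z\,\mathbf 1\{\xi_0>1-z_0\}]\ge\mathbb E[Zz_K]-\sum_{k=1}^K\delta_k .$$

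*Proof.* Let $E_k=\{\xi_k>1-z_k\}$, so that $\mathbb E[Z\mathbf 1_{E_K}]=\mathbb E[Zz_K]$. Given $H_{k-1}$, both $E_k$ and $E_{k-1}$ have probability $z_{k-1}$. By (6), $S_k$ is nondecreasing in $\xi_{k-1}$, so $E_{k-1}$ maximizes the integral of $S_k$ among events of that conditional probability. Thus $\mathbb E[S_k(\mathbf 1_{E_{k-1}}-\mathbf 1_{E_k})]\ge0$.

Both events are determined by $(H_{k-1},A_k,\xi_k)$ and the independent variable $\nu_k$. Conditioning on these gives $\mathbb E[Z(\mathbf 1_{E_{k-1}}-\mathbf 1_{E_k})]\ge-\delta_k$. Sum over $k$. ∎

Take the optimal $G$ from Appendix A.4 with grid $(0,1)$, and let $z_k$ be the second coordinate of $g_k$. Then

$$\mathbb E\gamma=\mathbb E[(1-Y(1))z_K]+\mathbb E[(1-z_0)\mu_0].$$

With the fitted ranks, a binary threshold $C$ depending on $(X,\xi_0)$ gives a bound whose mean is

$$\mathrm{cost}(C)=\mathbb E\big[\mu_0+C\{1-\mathbb E[Y(1)\mid X,\xi_0]-\mu_0\}\big].$$

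Let $C'=\mathbf 1\{\xi_0>1-z_0\}$. Then $\mathbb E[C'\mid X]=z_0$, so Lemma 3 with $Z=Y(1)$ gives $\mathrm{cost}(C')\le\mathbb E\gamma+\sum_{k\ge1}\varepsilon_k$. The fitted threshold minimizes the cost when the expression in braces is replaced by $1-s_0-\hat\mu_0$. Its cost therefore exceeds that of $C'$ by at most $\varepsilon_0$.

If all errors vanish, then $\gamma_\theta=\gamma$ almost surely, which is (5). ∎

### A.7 Proof of Theorem 5

Lemma 1 holds in each arm with $\omega$ in place of $Y(0)$. So each rank is uniform and independent of $(X,\omega)$. By conditional independence, it is also independent of the other arm's transcript and rank. This holds for any scores, which justifies drawing the missing rank uniformly. Applying (3) with $C=\mathbf 1\{\zeta_1\le\zeta_0\}$ gives the upper bound.

For attainment, exchange the roles of messages and replies in the treated arm, padding with constant moves. Use the true conditional laws of the replies as kernels, and exact regressions of $1-Y(1)$ as scores. Let $\omega$ be the resulting nested rank. By Lemma 1, $\omega$ is uniform given $X$ and independent of $A_k$ given $H_{k-1}$.

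For a constant $m\in[0,1]$, the variable $\mathbf 1\{\omega>1-m\}$ is thus a control outcome with conditional mean $m$ that obeys Assumption 1. For any other such binary outcome, its conditional mean given the history is a martingale that starts at $m$ and is constant at messages. By Lemma 3 with the roles exchanged, none has a larger harm rate. Theorem 2 and (5), applied with $\mu_0\equiv m$, now give

$$\mathbb P(Y(1)=0,\ \omega>1-m\mid X)=\mathbb E[\min\{\zeta_1,m\}\mid X]=\int_0^m\mathbb P(\zeta_1>u\mid X)\,du .$$

Neither $\omega$ nor $\zeta_1$ depends on $m$. Letting $m$ range over the rationals shows that, for almost every $u$,

$$\mathbb P(Y(1)=0\mid X,\ \omega=1-u)=\mathbb P(\zeta_1>u\mid X).$$

Carry out the same construction in the control arm. Draw one uniform $\omega$, and draw the two transcripts independently from their conditional laws given $(X,\omega)$. This law is compatible with both arms, and its conditional harm rate is

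$$\int_0^1\mathbb P(\zeta_1>u\mid X)\,\mathbb P(\zeta_0>u\mid X)\,du=\mathbb E[\min\{\zeta_1,\zeta_0\}\mid X].\qquad∎$$

### A.8 Proof of Theorem 6

Adding menus to any $Q\in\mathcal P$ gives a compatible law for the enlarged transcript. Hence $\gamma\le\gamma^{[B]}$ by Theorem 2.

For the upper bound, let $\tilde Q$ be any compatible law for the enlarged transcript. Take $\theta$ from (9), and compute $\xi$ from the real messages using the exact kernels and fresh uniforms. All calculations below are under $\tilde Q$ and conditional on $X$. The rank $\xi$ is still uniform, but it may now depend on $Y(0)$ through the menus.

*Step 1: the dependence is weak.* We claim that for bounded $\phi$ and $\psi$,

$$|\mathrm{Cov}(\phi(\xi),\psi(Y(0)))|\le B^{-1/2}\,\mathrm{sd}(\phi(\xi))\,\mathrm{sd}(\psi(Y(0))). \tag{10}$$

Reveal each round in three steps: menu, position, reply. Consider the martingales of conditional expectations of $\phi(\xi)$ and of $\psi(Y(0))$. The two variables are independent given the whole enlarged transcript. Their covariance is therefore the sum of the expected products of the martingale increments.

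The second martingale is constant at position steps, by Assumption 1 for the enlarged transcript. The menus and positions up to round $k$ carry no information about $\xi$ beyond $H_k$. By Lemma 1, the first martingale therefore equals some $\phi_k(H_{k-1},A_k)$ at the end of round $k$, and it is constant at reply steps. Only menu steps contribute to the covariance.

Just after menu $k$ is revealed, the first martingale is the average of $\phi_k(H_{k-1},\cdot)$ over $B$ i.i.d. messages. The second moment of its increment at that step is thus $1/B$ times the second moment of its increment over the whole round. These menu-step moments sum to at most $\mathrm{Var}(\phi(\xi))/B$. The Cauchy–Schwarz inequality gives (10).

*Step 2: dyadic decomposition.* Let $Z$ be the length of $\{u:c(X,u)<Y(0)\}$. Its mean is the second term of $\gamma_\theta(X)$. As $c$ is nondecreasing in $u$, the event $C<Y(0)$ implies $\xi\le Z$.

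Round $Z$ up to a multiple $\bar Z$ of $2^{-d}$. If $\bar Z<1$, its binary expansion partitions $(0,\bar Z]$ into dyadic intervals, at most one of each length $2^{-l}$ with $1\le l\le d$. Let $E_\Lambda$ be the event that interval $\Lambda$ is used, with none used if $\bar Z=1$. Then

$$\mathbf 1\{\xi\le\bar Z\}-\bar Z=\sum_{l=1}^d\ \sum_{|\Lambda|=2^{-l}}\mathbf 1_{E_\Lambda}\big(\mathbf 1\{\xi\in\Lambda\}-|\Lambda|\big).$$

For each $l$, the events $E_\Lambda$ are disjoint and determined by $Y(0)$. By (10) and Cauchy–Schwarz, each inner sum has mean at most

$$B^{-1/2}\sum_\Lambda\sqrt{|\Lambda|\,\tilde Q(E_\Lambda)}\le B^{-1/2}.$$

With (3), this gives $f_{\tilde Q}\le\gamma_\theta+2^{-d}+d/\sqrt B$. Take $d=\lceil\frac12\log_2B\rceil$ and apply Theorem 2 to both transcripts.

For binary outcomes, take $\theta$ optimal with $C\in\{0,1\}$. Then $\{C<Y(0)\}=\{C=0\}\cap\{Y(0)=1\}$, and a single use of (10) bounds the excess by $1/(4\sqrt B)$.

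*Step 3: the lower bound.* Let $K=1$, let $A_1=Y(1)$ be a fair bit, and let $\mu_0=1/2$. Then $\gamma=1/4$. For odd $B$, let $\bar z$ be the fraction of zeros on the menu. Setting $Y(0)=\mathbf 1\{\bar z>1/2\}$ is compatible with the enlarged transcript, and its harm rate is

$$\mathbb E[\bar z\,\mathbf 1\{\bar z>1/2\}]=\frac14+\frac{\mathbb E|\Sigma|}{4B},$$

where $\Sigma$ is a sum of $B$ fair signs. Since $\mathbb E\Sigma^2=B$ and $\mathbb E\Sigma^4\le3B^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{B/3}$. Hence $\gamma^{[B]}-\gamma\ge1/(4\sqrt{3B})\ge1/(7\sqrt B)$. ∎
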